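# You Must Remember This: Conditional Lower Bounds and Matching Algorithms for Resolving Temporal Delegations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Markakis and Papasotiropoulos equipped Liquid Democracy with a deliberation phase in which voters may revise their delegations. When every voter trusts the entire past of her representatives, they compute optimal time-conscious and confluent delegations in time $3^d$ times a polynomial, where $d$ is the number of delegating voters. We ask how far this result can be extended or improved. For arbitrary trust horizons, we give an algorithm whose dependence on $d$ is $d!$. No algorithm achieves $2^{o(d\log d)}$ unless FPT = W[1], and none achieves $(d!)^{1-\varepsilon}$ under the Hyperclique Hypothesis. These bounds use long deliberation phases, and the fact that the model lets different ballots cross one delegation edge in different rounds. They need just one voter who renews her trust in a round that she had stopped trusting. Without such voters $3^d$ suffices, as does $2^d$ for polynomially bounded scores, and a base below 2 would carry over to Set Cover with unrestricted set sizes. Finally, even when everyone trusts the entire past, $2^{o(d)}$ is impossible unless FPT = W[1]. None of our results assumes the Exponential Time Hypothesis.

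## 1 Introduction

In Liquid Democracy (LD), a voter either casts a ballot or hands it to someone she trusts, who may pass it on. Ballots are lost when delegations run in a cycle or end at an abstainer. Markakis and Papasotiropoulos [18] proposed to recover them from the deliberation that precedes an election, since an approval given in an earlier round may still lead to a casting voter. Each approval comes with a *trust horizon*, which says how much of the representative's past behavior it endorses. A delegation rule is *time-conscious* if it respects these horizons, and *confluent* if every voter forwards all the ballots she holds along one edge.

Maximizing the electorate's satisfaction under both axioms is NP-hard [18]. The one positive result of [18] that retains both is an algorithm for small communities with long deliberations. It is polynomial in everything except the number $d$ of delegating voters, on which it depends as $3^d$. It applies to profiles of *retrospective trust*, in which all horizons reach back to the first round. Two questions follow.

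**Other Trust Horizons.** A voter may endorse only the recent decisions of her representative, and her confidence may rise and fall. Does a single-exponential algorithm survive? We will see that short horizons do no harm. The difficulty comes from a voter whose window of trust moves backwards while an approval stands. We call such a voter *unsteady*.

**Faster Rules.** Is exponential dependence on $d$ needed at all? Such questions used to be answered through the Exponential Time Hypothesis (ETH) or the Set Cover Conjecture. Recent preprints report refutations of both (see [19] and [7, 14], respectively), so a lower bound needs a different foundation.

### 1.1 Contribution

Our main result is that, under standard assumptions, the correct dependence on $d$ for arbitrary horizons is factorial, and that a single unsteady voter already forces it. The table lists our bounds, omitting factors polynomial in the input size.

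| Profiles | Achievable | Not achievable |
|---|---|---|
| Arbitrary | $d!$ (Theorem 2) | $2^{o(d\log d)}$, unless FPT = W[1]; $(d!)^{1-\varepsilon}$, under the Hyperclique Hypothesis (Theorem 1) |
| All voters steady | $3^d$; $2^d$ for polynomially bounded scores (Theorem 3) | $(2-\varepsilon)^d$, unless unrestricted Set Cover has a base below 2 (Theorem 4) |
| Retrospective trust | $3^d$ [18]; also covered by the row above | $2^{o(d)}$, unless FPT = W[1] (Theorem 5) |

We follow the definitions of [18]. In particular, abstainers are not part of a confluent solution, and each ballot's path has its own timing. Our algorithms use the first convention, and the factorial lower bound uses the second. If each delegation must instead take place in one common round for all ballots, then Theorem 3 applies to every profile. All lower bounds concern algorithms that are polynomial in the number of rounds, which may be superpolynomial in $d$ in our instances.

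### 1.2 Related Work

Allowing several potential representatives, and asking for a confluent choice among them, was studied in [11] and, with rankings, in [5]. More recent algorithmic work treats expressive ballots [20] and voting costs [2]. These models are static. Our starting point is the temporal model of [18], and we know of no earlier result on its optimal dependence on $d$.

In temporal graph theory, minimum-cost connection to a root is closely tied to the directed Steiner tree problem [12, 3]. A reduction to that problem gives the $3^d$ bound of [18, Theorem 5], whose proof also points to faster Steiner tree algorithms. Paths with bounded waiting times are studied in [6]. Our dynamic program follows Dreyfus and Wagner [9] and is accelerated by subset convolution [4]. Its new ingredient is a bound on the timing information that a delegation path can carry.

The closest lower bounds are those of Lokshtanov, Marx and Saurabh [17] and of Kim and Gonçalves [13]. They derive bounds of the form $2^{\Omega(d\log d)}$ for ordering problems from ETH, and we borrow their idea of storing about $\log d$ bits per element of an ordering. The argument that turns a subexponential algorithm into a fixed-parameter one goes back to [1]; see also [10, Chapter 16]. The grouping of sets in Theorem 4 is from [8].

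## 2 Temporal Liquid Democracy Elections

We recall the model of [18]. A *t-LD election* has a set $V$ of voters and rounds $[L]=\{1,\dots,L\}$. In each round $t$, a voter $v$ who has not yet decided to vote approves a possibly empty set of other voters. She ranks them in groups and gives each group a positive integer score. Under *Borda scoring*, the last group receives 1, the one before it 2, and so on. She also states a horizon $\delta_v^t\in\{0,\dots,t-1\}$.

Voters who decide to vote form the set $C$ of *casting* voters. Among the rest, those who approve nobody in round $L$ *abstain*. The others form the set $D$ of *delegating* voters, and we write $d=|D|$.

**Elections as Temporal Graphs.** An election is given as a multigraph $G(V\cup\{\triangledown\},E,\tau,L,w,\delta)$. An edge $e=(v,u)$ records that $v$ approves $u$ with score $w(e)$ throughout an interval $\tau(e)$ of rounds. Parallel edges have disjoint intervals. A voter $c$ who decides to vote in round $t$ has only one outgoing edge, $(c,\triangledown)$, with interval $[t,L]$. In our constructions, every maximal interval of approval with a fixed score is one edge. The input size $|G|$ is at least $|V|+|E|+L$, and $O^*(\cdot)$ hides factors polynomial in $|G|$.

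**Axiomatic Principles.** A *confluent* solution selects, for each $v\in D$, one outgoing edge $e_v$ to a voter of $C\cup D$. Together with the edges of the casting voters, these must form a tree directed towards $\triangledown$.

A path with edges $e_1,\dots,e_h$, where $e_i$ leaves $v_i$, is *time-conscious* if there are rounds $t_i\in\tau(e_i)$ such that

$$t_i\ \ge\ t_{i+1}\ \ge\ t_i-\delta_{v_i}^{t_i}\qquad\text{for all } i<h.$$

A confluent solution is *feasible* if the path from every delegating voter to $\triangledown$ is time-conscious. We always impose both axioms.

> **RESOLVE-DELEGATION**
>
> **Instance:** The graph $G$ of a t-LD election.
>
> **Goal:** Find a feasible solution of maximum satisfaction $\sum_{v\in D}w(e_v)$, or report that none exists.

**Live Sets.** For an edge $e=(v,u)$ with $v\in D$ and a set $F\subseteq[L]$, let

$$\Phi_e(F)=\{t\in\tau(e):\ F\cap[t-\delta_v^t,\,t]\neq\emptyset\}.$$

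Given a confluent solution, the *live set* of $c\in C$ is $F(c)=\tau((c,\triangledown))$. The live set of $v\in D$, with $e_v=(v,u)$, is $F(v)=\Phi_{e_v}(F(u))$. By induction along the tree, $F(v)$ consists of the rounds in which a time-conscious timing of the path of $v$ can start. Hence *a confluent solution is feasible exactly when all live sets are nonempty*.

The map $\Phi_e$ is monotone under inclusion and has two further immediate properties.

- **(P1)** Every element of $\Phi_e(F)$ lies in $\tau(e)$ and is at least $\min F$.
- **(P2)** $F\cap\tau(e)\subseteq\Phi_e(F)$.

**Steady Voters.** A delegating voter $v$ is *steady* if $t-\delta_v^t$ is nondecreasing in $t$ on the interval of each of her outgoing edges. This covers retrospective trust ($\delta_v^t=t-1$), a common horizon $\Delta$ ($\delta_v^t=\min\{\Delta,t-1\}$), and arbitrary horizons in $\{0,1\}$. Requiring all ballots to cross a delegation edge in the same round amounts to splitting these edges into single rounds, which makes every voter steady.

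**Complexity Assumptions.** CLIQUE asks whether a graph on $\nu$ vertices has $k$ pairwise adjacent vertices. The assumption FPT ≠ W[1] says that it cannot be solved in time $f(k)\nu^{O(1)}$ for any computable $f$ [10]. As is customary in this context, $o(\lambda(d))$ means at most $\lambda(d)/\sigma(d)$ for all large $d$, where $\sigma\ge 1$ is computable, nondecreasing and unbounded.

A *$k$-clique* of an $r$-uniform hypergraph is a set of $k$ vertices all of whose $r$-subsets are edges. The *Hyperclique Hypothesis* [16] says that, for fixed $k>r\ge3$ and $\eta>0$, it cannot be detected in time $O(\nu^{k-\eta})$. To our knowledge, both assumptions remain open.

**Example.** Let $L=5$, and let $c$ be a casting voter from round 1.

- Ann approves $c$ in round 1 and Ben in round 5.
- Ben approves Ann throughout.
- Cleo approves Ben in round 1 and in round 5.
- Dan approves Ben in rounds 3 to 5.

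All horizons are 0, except that Ben's is 2 in round 3, so Ben is unsteady. Ann must delegate to $c$, and her live set is $\{1\}$. Ben's live set is $\{1,3\}$. There is a feasible solution in which Cleo's ballot crosses Ben's edge in round 1 and Dan's crosses it in round 3. Gaps like the one in Ben's live set drive our main lower bound.

## 3 Exact Complexity of Resolving Delegations in t-LD Elections

We start with the negative answer to our first question, and then examine what can still be achieved. Proofs not given in this section appear in Appendix A.

The first theorem concerns feasibility alone, so it is independent of the scoring function. One unsteady voter creates many isolated live rounds. Each of them then serves as the start of a separate test on the order in which other voters appear along a delegation path.

**Theorem 1.** *Consider deciding whether a t-LD election has a feasible solution.*

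*(a) There is no $O^*(2^{o(d\log d)})$-time algorithm, unless FPT = W[1].*

*(b) For every $\varepsilon>0$, there is no $O^*((d!)^{1-\varepsilon})$-time algorithm, unless the Hyperclique Hypothesis fails for every $r\ge3$.*

*Both statements hold for elections with one casting voter, no abstainers and all scores equal to 1, in which all delegating voters but one use only the horizons 0 and 1.*

*Proof.* We describe the construction here and analyze it in Appendix A.1. Let $\Sigma$ be an alphabet, and let $\mathcal P_1,\dots,\mathcal P_q$ be families of nonempty words over $\Sigma$, called *patterns*. Call a word *good* if it repeats no letter and contains, as a subsequence, a pattern from every family. We build an election that has a feasible solution exactly when a good word exists.

The rounds are round 1, then one block for every pattern, and then a final round $L$. The block of $P=P_1\cdots P_h$ consists of $h+1$ consecutive rounds, named $(P,0),\dots,(P,h)$. All scores are 1, and horizons are 0 unless specified. The voters are as follows.

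- A voter $c$ casts a ballot from round 1.
- The *anchor* $a$ approves $c$ in round 1 and the voter $s$ in round $L$.
- The *seeder* $s$ approves $a$ throughout. Her horizon is $t-1$ in every round $t$ of the form $(P,0)$.
- Each *letter* $x\in\Sigma$ is a voter who approves $s$ and all other letters throughout. Her horizon is 1 in every round $(P,i)$ with $i\geq1$ and $P_i=x$.
- The *collector* $z$ approves all letters throughout.
- For $j\in[q]$, the *checker* $y_j$ approves $z$ in the rounds $(P,|P|)$ with $P\in\mathcal P_j$, and in round $L$.

Thus $d=|\Sigma|+q+3$, however many patterns there are. The appendix proves the equivalence and encodes cliques as good words. ∎

We next show that the bound is attained. It may seem that no function of $d$ can suffice, because time-conscious delegation is NP-hard with a single delegating voter [18, Theorem 3]. However, the paths in that reduction run through abstainers. A confluent solution spans only the non-abstaining voters, and both algorithms for confluent solutions in [18] discard the abstainers.

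The real obstacle is the number of parallel edges. A fixed sequence of $h$ delegations may be realized by $L^h$ choices of edges, and a live set can be any of exponentially many subsets of $[L]$. Nevertheless, few live sets arise once the order of the voters is fixed.

Call $\pi=(v_0,v_1,\dots,v_h)$ a *route* if $v_0\in C$ and $v_1,\dots,v_h$ are distinct members of $D$. Let $\mathcal F(\pi)$ be the family of nonempty sets

$$\Phi_{e_h}(\cdots\Phi_{e_1}(F(v_0))\cdots),$$

over all choices of edges $e_i=(v_i,v_{i-1})$.

**Lemma 1.** *Every route $\pi=(v_0,\dots,v_h)$ satisfies $|\mathcal F(\pi)|\le(h+1)L^2$.*

For a voter $v$, a nonempty $F\subseteq[L]$ and $S\subseteq D\setminus\{v\}$, consider trees on $S\cup\{v\}$ directed towards $v$. Let $\mathrm{opt}(v,F,S)$ be the largest weight of such a tree in which all live sets are nonempty when $F(v)=F$, or $-\infty$ if there is none. Then $\mathrm{opt}(v,F,\emptyset)=0$. For $S\ne\emptyset$, splitting off the subtree of one child of $v$ gives

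$$\mathrm{opt}(v,F,S)=\max_{\emptyset\ne S'\subseteq S}\big\{\mathrm{br}(v,F,S')+\mathrm{opt}(v,F,S\setminus S')\big\},\tag{1}$$

$$\mathrm{br}(v,F,S')=\max_{\substack{u\in S',\ e=(u,v)\\ \Phi_e(F)\neq\emptyset}}\big\{w(e)+\mathrm{opt}(u,\Phi_e(F),S'\setminus\{u\})\big\}.\tag{2}$$

**Theorem 2.** *Procedure 1 solves RESOLVE-DELEGATION in time $O^*(d!)$, for arbitrary horizons and scores.*

> **Procedure 1.** An optimal time-conscious and confluent rule.
>
> 1. Compute $\mathcal F(\pi)$ for every route $\pi$, in order of increasing length.
> 2. **For** $i=0,\dots,d$, **for** every route $\pi$, every $F\in\mathcal F(\pi)$ and every set $S$ of $i$ delegating voters outside $\pi$: evaluate (2) and then (1) at the last voter of $\pi$.
> 3. Find a partition $(S_c)_{c\in C}$ of $D$, with empty parts allowed, maximizing $\sum_{c}\mathrm{opt}(c,F(c),S_c)$.
> 4. **Return** the corresponding tree, or report infeasibility if the maximum is $-\infty$.

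The seeder is the only unsteady voter in Theorem 1. She is also indispensable: without unsteady voters all live sets are intervals, and the guarantee of [18] extends well beyond retrospective trust.

**Theorem 3.** *If all delegating voters are steady, RESOLVE-DELEGATION is solvable in time $O^*(3^d)$. If the scores are also polynomially bounded in $|G|$, as under Borda scoring, it is solvable in time $O^*(2^d)$.*

Lowering this base would give a new algorithm for Set Cover with sets of arbitrary size, and would refute the Log-Set Cover Conjecture of [15]. The recent algorithms of [7, 14] restrict the set sizes and do not achieve this.

**Theorem 4.** *Fix an integer $\Delta\ge0$. Suppose that, for some $\varepsilon\in(0,1)$, feasibility can be decided in time $O^*((2-\varepsilon)^d)$ for elections with common horizon $\Delta$. Then, for some $\varepsilon'>0$, Set Cover with $N$ elements and $m$ sets of arbitrary size is solvable in time $(2-\varepsilon')^N(N+m)^{O(1)}$.*

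We finally return to retrospective trust. Both reductions above use short horizons to force a delegation into a particular round. Under retrospective trust, a representative who acts earlier is always acceptable, so another mechanism is needed. We use a chain of voters that reads the binary name of a round forwards and then backwards. The first pass bounds the round from below, and the second bounds it from above.

**Theorem 5.** *Unless FPT = W[1], RESOLVE-DELEGATION cannot be solved in time $O^*(2^{o(d)})$. This holds even for profiles of retrospective trust with no abstainers, at most two preference groups per voter and round, and Borda scoring.*

## 4 Conclusions

Assuming FPT ≠ W[1], the single-exponential rule of [18] cannot be made subexponential in $d$. It extends to all elections with steady voters, but under the same assumption it does not extend to elections with even one unsteady voter. For those, $d!$ is achievable, and its exponent is optimal under the Hyperclique Hypothesis. A platform can avoid the factorial cost by treating a backward move of a voter's window of trust as the start of a new edge. This may remove feasible solutions, as it does in the example of Section 2.

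Two questions remain. First, we do not know the best base under retrospective trust, since Theorem 4 does not apply to these profiles. Second, evaluating (1) and (2) for all $F\subseteq[L]$ takes time $O^*(2^L3^d)$, so factorial behavior requires a superlinear number of rounds. Our hard instances have far more, and we leave the case of $L$ polynomial in $d$ open.

## References

[1] K. Abrahamson, R. Downey and M. Fellows. Fixed-parameter tractability and completeness IV. *Annals of Pure and Applied Logic* 73, 1995.

[2] S. Alouf-Heffetz, Ł. Janeczko, G. Lisowski and G. Papasotiropoulos. The cost perspective of liquid democracy: Feasibility and control. *AAAI*, 2025.

[3] K. Axiotis and D. Fotakis. On the size and the approximability of minimum temporally connected subgraphs. *ICALP*, 2016.

[4] A. Björklund, T. Husfeldt, P. Kaski and M. Koivisto. Fourier meets Möbius: Fast subset convolution. *STOC*, 2007.

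[5] M. Brill, T. Delemazure, A.-M. George, M. Lackner and U. Schmidt-Kraepelin. Liquid democracy with ranked delegations. *AAAI*, 2022.

[6] A. Casteigts, A.-S. Himmel, H. Molter and P. Zschoche. Finding temporal paths under waiting time constraints. *Algorithmica* 83, 2021.

[7] L. Chen, Y. Mao and G. Zhang. Refuting the Set Cover Conjecture via decision sparsification. arXiv:2612.05587, 2026.

[8] M. Cygan, H. Dell, D. Lokshtanov, D. Marx, J. Nederlof, Y. Okamoto, R. Paturi, S. Saurabh and M. Wahlström. On problems as hard as CNF-SAT. *ACM Transactions on Algorithms* 12, 2016.

[9] S. Dreyfus and R. Wagner. The Steiner problem in graphs. *Networks* 1, 1971.

[10] J. Flum and M. Grohe. *Parameterized Complexity Theory*. Springer, 2006.

[11] P. Gölz, A. Kahng, S. Mackenzie and A. Procaccia. The fluid mechanics of liquid democracy. *ACM Transactions on Economics and Computation* 9, 2021.

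[12] S. Huang, A. W.-C. Fu and R. Liu. Minimum spanning trees in temporal graphs. *SIGMOD*, 2015.

[13] E. J. Kim and D. Gonçalves. On exact algorithms for Permutation CSP. arXiv:1203.2801, 2012.

[14] T. Koana, S. Kumabe and J. Nederlof. Subexponential-time algorithms for $k$-Set Cover and Hamiltonicity via containers. arXiv:2612.05927, 2026.

[15] R. Krauthgamer and O. Trabelsi. The Set Cover Conjecture and subgraph isomorphism with a tree pattern. *STACS*, 2019.

[16] A. Lincoln, V. Vassilevska Williams and R. Williams. Tight hardness for shortest cycles and paths in sparse graphs. *SODA*, 2018.

[17] D. Lokshtanov, D. Marx and S. Saurabh. Slightly superexponential parameterized problems. *SIAM Journal on Computing* 47, 2018.

[18] E. Markakis and G. Papasotiropoulos. As time goes by: Adding a temporal dimension towards resolving delegations in liquid democracy. arXiv:2307.12898, 2023.

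[19] MIT Hardness Group, J. Brunner, E. Demaine, F. Frei, T. Gomez, M. Hecher, J. Li and J. Lynch. ETH is dead, long live SH. arXiv:2611.02650, 2026.

[20] G. Tyrovolas, A. Constantinescu and E. Elkind. Unravelling expressive delegations: Complexity and normative analysis. *AAAI*, 2024.

# Technical Appendix

## A Missing Proofs From Section 3

Logarithms are binary. We use the following standard argument twice.

**Lemma 2.** *Let $\lambda(d)$ be $d$ or $d\log d$. Suppose that CLIQUE reduces in polynomial time to a problem on elections, so that $\lambda(d)\le g(k)\log\nu$ for a computable $g$. If that problem is solvable in time $O^*(2^{o(\lambda(d))})$, then FPT = W[1].*

*Proof.* Write the running time as $O^*(2^{\lambda(d)/\sigma(d)})$. If $\sigma(d)\ge g(k)$, the exponential factor is at most $\nu$. Otherwise $d$, and hence that factor, is bounded by a computable function of $k$. In both cases CLIQUE is solved in time $f(k)\nu^{O(1)}$. ∎

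### A.1 Proof of Theorem 1

Every voter other than $c$ approves someone in round $L$, so nobody abstains. The other restrictions in the statement hold by construction.

**Live sets of the construction.** In a confluent solution, $s$ delegates to $a$. To avoid a cycle, $a$ must delegate to $c$. Therefore

$$F(a)=\{1\},\qquad F(s)=\{1\}\cup\{(P,0):P\text{ a pattern}\}.$$

Suppose that the letter $x_1$ delegates to $s$, the letter $x_2$ to $x_1$, and so on up to $x_h$. We claim that

$$F(x_h)=\{1\}\cup\{(P,i):\ P_1\cdots P_i\text{ is a subsequence of }x_1\cdots x_h\},\tag{3}$$

where $i=0$ is allowed. With $x_0=s$, this holds for $h=0$. For $h\geq 1$, the edge of $x_h$ is present in all rounds, so her horizons give

$$F(x_h)=F(x_{h-1})\cup\{(P,i):\ i\ge1,\ P_i=x_h,\ (P,i-1)\in F(x_{h-1})\}.$$

For $i\ge1$, the word $P_1\cdots P_i$ is a subsequence of $x_1\cdots x_h$ in exactly two cases. Either it is already a subsequence of $x_1\cdots x_{h-1}$, or $P_i=x_h$ and $P_1\cdots P_{i-1}$ is one. This proves (3) by induction.

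**Feasible solutions and good words.** Take a feasible solution. The path from $z$ reaches $s$ through distinct letters $x_h,\dots,x_1$, and $F(z)=F(x_h)$. The live set of $y_j$ is $\tau(e_{y_j})\cap F(z)$, which is nonempty. Since $L\notin F(z)$, some $P\in\mathcal P_j$ has $(P,|P|)\in F(z)$. By (3), the word $x_1\cdots x_h$ is good.

Conversely, given a good word $x_1\cdots x_h$, select the path

$$z\to x_h\to\dots\to x_1\to s\to a\to c,$$

and let all unused letters delegate to $s$. The live sets of all these voters contain round 1. Each $y_j$ selects the edge containing $(P,|P|)$, for a pattern $P\in\mathcal P_j$ that is a subsequence of the word. By (3), her live set is nonempty as well.

**Good words and cliques.** Let $H$ be an $r$-uniform hypergraph on $\nu$ vertices, with $\nu\ge k>r\ge2$. Let $p$ be the least integer with $p!\ge\nu$. Take disjoint alphabets $\Sigma_1,\dots,\Sigma_k$ of size $p$, and let $\Sigma$ be their union. For each $i$, assign to the vertices $u$ of $H$ distinct orderings $\omega_i(u)$ of $\Sigma_i$.

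For each $I=\{i_1<\dots<i_r\}\subseteq[k]$, form the family

$$\mathcal P_I=\{\omega_{i_1}(u_1)\cdots\omega_{i_r}(u_r):\ \{u_1,\dots,u_r\}\text{ is an edge of }H\},$$

where every ordering of every edge is included.

If $u_1,\dots,u_k$ form a clique, then $\omega_1(u_1)\cdots\omega_k(u_k)$ is good. Conversely, a good word repeats no letter, so it has at most one ordering of $\Sigma_i$ as a subsequence. All patterns that it contains from families with $i\in I$ therefore use the same vertex $u_i$ for index $i$. It follows that $\{u_i:i\in I\}$ is an edge for every $I$. Any two indices lie in a common $I$, so the $u_i$ are distinct and form a clique.

The resulting election has

$$d=kp+\binom kr+3,\qquad L\le 2+\binom kr\nu^r(rp+1).$$

Since $(p-1)!<\nu\le p!$, Stirling's formula gives $p\log p=(1+o(1))\log\nu$.

**Part (a).** Take $r=2$. The construction takes time polynomial in $\nu$, with an exponent independent of $k$. Also $d\le2k^2p$, so $d\log d\le g(k)\log\nu$ for some $g(k)=O(k^2\log k)$. Lemma 2 applies.

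**Part (b).** Suppose that feasibility can be decided in time $O((d!)^{1-\varepsilon}|G|^{\gamma})$, where we may assume $\varepsilon<1$ and $\gamma\ge1$. Fix any $r\ge3$ and any $k>2\gamma r/\varepsilon$. As $\nu\to\infty$, we have

$$\log d!\le d\log d=(k+o(1))\log\nu.$$

The election has size $\nu^{r+o(1)}$ and can be built within the same time bound. We can thus detect a $k$-clique in time

$$\nu^{(1-\varepsilon)k+\gamma r+o(1)}=O\big(\nu^{(1-\varepsilon/2)k}\big).\qquad∎$$

### A.2 Proof of Lemma 1

The case $h=0$ is trivial. Otherwise, fix edges $e_1,\dots,e_h$, and put $F_0=F(v_0)$ and $F_i=\Phi_{e_i}(F_{i-1})$. Assume that $F_h\neq\emptyset$, and let $\mu=\min F_h$.

By (P1), every $F_i$ has an element that is at most $\mu$. Hence each interval $\tau(e_i)$ either contains $\mu$ or lies entirely before $\mu$. In the first case, $e_i$ is determined by $\pi$ and $\mu$, because parallel edges have disjoint intervals. If all intervals contain $\mu$, then $F_h$ is determined by $\mu$. This accounts for at most $L$ sets.

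Otherwise, let $j$ be the largest index with $\mu\notin\tau(e_j)$, and let $\rho=\max F_j$. Then $j<h$ and $\rho<\mu$. Define $F'_j=\{\rho\}$ and $F'_i=\Phi_{e_i}(F'_{i-1})$ for $i>j$. We prove two statements for $j\le i\le h$:

1. If $F_i$ has an element smaller than $\rho$, then $\rho\in F_i$.
2. $F_i\cap[\rho,L]=F'_i$.

Both hold for $i=j$. Let $i>j$, and assume them for $i-1$.

For the first, suppose that $x\in F_i$ and $x<\rho$. By (P1), $F_{i-1}$ has an element smaller than $\rho$, so $\rho\in F_{i-1}$. The interval $\tau(e_i)$ contains both $x$ and $\mu$, and therefore contains $\rho$. By (P2), $\rho\in F_i$.

For the second, monotonicity and (P1) give $F_i'\subseteq F_i\cap[\rho,L]$. Conversely, let $t\in F_i$ with $t\ge\rho$, and choose $x\in F_{i-1}\cap[t-\delta_{v_i}^t,t]$. If $x\ge\rho$, then $x\in F'_{i-1}$. If $x<\rho$, then $\rho\in F'_{i-1}$ by the two inductive statements, and $\rho$ lies in the same window because $x<\rho\le t$. Either way, $t\in F_i'$.

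Since $\min F_h=\mu>\rho$, we conclude that $F_h=F'_h$. The edges $e_{j+1},\dots,e_h$ all contain $\mu$, so this set is determined by $(j,\rho,\mu)$. In total there are at most $L+hL^2\le(h+1)L^2$ sets. ∎

### A.3 Proof of Theorem 2

The live set of a voter depends only on her own edge and the live set of her representative. Once $F(v)$ is fixed, the subtrees of different children of $v$ therefore impose no conditions on each other. This proves (1) and (2), as well as the correctness of Step 3.

We check that Step 2 has all the values it needs. Let $\pi$ end at $v$, let $F\in\mathcal F(\pi)$, and let $S$ avoid $\pi$. In (2), appending $u$ to $\pi$ gives a route $\pi u$. We have $\Phi_e(F)\in\mathcal F(\pi u)$, and $S'\setminus\{u\}$ is a smaller set avoiding $\pi u$. The remaining terms of (1) concern $\pi$ and subsets of $S$. So every required value has already been computed.

In Step 1, we obtain $\mathcal F(\pi u)$ by applying $\Phi_e$, for every edge $e=(u,v)$, to each member of $\mathcal F(\pi)$, and removing duplicates and empty sets. By Lemma 1, this takes polynomial time per route.

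There are $|C|\,d!/(d-h)!$ routes with $h$ delegating voters. For each of them, Step 2 considers polynomially many sets $F$ and at most $3^{d-h}$ pairs $S'\subseteq S$. Up to polynomial factors, the total is

$$\sum_{h=0}^d\frac{d!}{(d-h)!}\,3^{d-h}\ \le\ \exp(3)\cdot d!.$$

Step 3 is a dynamic program that adds one casting voter at a time and records the subset of $D$ assigned so far. It takes $O^*(3^d)$ time, which is within the bound. The tree is recovered by tracing back the maximizers. ∎

### A.4 Proof of Theorem 3

Let $e$ leave a steady voter $v$, and let $F=[\alpha,\beta]$. Then

$$\Phi_e(F)=\{t\in\tau(e):\ t\ge\alpha\text{ and }t-\delta_v^t\le\beta\}.$$

Since $t-\delta_v^t$ is nondecreasing on $\tau(e)$, this set is an interval or is empty. The live sets of casting voters are intervals. It therefore suffices to evaluate (1) and (2) for every voter, every one of the at most $L^2$ intervals $F$, and every $S$, and then to perform Step 3. This takes $O^*(3^d)$ time.

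For the second bound, we use the following result of [4]. Given functions $f_1,f_2$ on the subsets of a $d$-element set, with values in $\{-\infty,0,1,\dots,M\}$, all values

$$\max_{S'\subseteq S}\{f_1(S')+f_2(S\setminus S')\}$$

can be computed in total time $2^d(dM)^{O(1)}$. For us, $M$ is $d$ times the largest score.

Proceed in stages $i=1,\dots,d$. At stage $i$, first evaluate (2) directly for the sets of size $i$. Then obtain (1) for these sets by one convolution per pair $(v,F)$. In it, $\mathrm{br}(v,F,\emptyset)$ and all entries that are undefined or not yet computed are set to $-\infty$. Step 3 takes at most $|C|$ further convolutions. The total time is $O^*(2^d)$. ∎

### A.5 Proof of Theorem 4

Consider a Set Cover instance with $N\ge1$ elements, $m$ sets and budget $B\le N$. Fix a constant integer $q$ with $(2-\varepsilon)^{1+1/q}<2$. List all unions of at most $q$ sets, including the empty union, as $X_1,\dots,X_M$. Then $M\le(m+1)^q$. Put $T_j=j(\Delta+2)$ and $L=T_{M+1}$.

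We create one voter $c$ who casts from round 1, and the following delegating voters.

- There are $\lfloor B/q\rfloor$ *selectors* of capacity $q$, and one of capacity $B\bmod q$. A selector approves $c$ in round $T_j$ if $X_j$ is a union of at most as many sets as her capacity.
- Each element is a voter. She approves all selectors in round $T_j$ if she belongs to $X_j$.

In round $L$, each of these voters approves all the others. All scores are 1, and the common horizon is $\Delta$.

Distinct rounds with approvals are more than $\Delta$ apart. All delegations on a time-conscious path therefore take place in the same round. This cannot be round $L$, in which nobody approves $c$. Hence a feasible solution amounts to choosing a set $X_j$ within the capacity of each selector, and assigning every element to a selector whose set contains it.

The capacities sum to $B$, so such a choice exists exactly when there is a cover by at most $B$ sets. Finally, $d\le(1+1/q)N+1$, and the election is built in time $(N+m)^{O(q)}$. The claim follows from the choice of $q$. ∎

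### A.6 Proof of Theorem 5

Let $(H,k)$ be an instance of CLIQUE with $\nu\ge k\ge2$ vertices. Identify the vertices with distinct strings in $\{0,1\}^b$, where $b=\lceil\log\nu\rceil$. Put $\ell=2b$ and $L=2^\ell+1$. Identify the rounds $1,\dots,L-1$ with the strings of $\{0,1\}^\ell$ in lexicographic order. Let $R$ be the set of concatenations $uv$ such that $u$ and $v$ are adjacent in $H$.

**Construction.** Two voters $c,c'$ cast from round 1, and all horizons are $\delta_v^t=t-1$. For each pair $i<j$ in $[k]$, we create a *chain* of layers

$$\Lambda_1,\dots,\Lambda_\ell,\ \Gamma,\ \Lambda'_\ell,\dots,\Lambda'_1.$$

We regard $\{c\}$ as the layer preceding $\Lambda_1$. The layer $\Gamma$ consists of one voter, the *gate*. Every other layer of the chain consists of two *literals*, one with bit 0 and one with bit 1.

The layers $\Lambda_h$ and $\Lambda_h'$ have the *label* $(i,h)$ if $h\le b$, and $(j,h-b)$ otherwise. The label $(i,h)$ stands for bit $h$ of the $i$-th clique vertex. Approvals are as follows.

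- A literal of $\Lambda_h$ or $\Lambda'_h$ approves the voters of the preceding layer in each round $t<L$ whose $h$-th bit equals her bit. In round $L$, she approves $c$ and $c'$, ranking $c$ first.
- A gate approves the voters of the preceding layer in the rounds of $R$, and approves $c$ in round $L$.
- For each ordered pair $(\Lambda,\tilde\Lambda)$ of layers with the same label, including $\Lambda=\tilde\Lambda$, we add two *guards*. In rounds 1 to $L-1$, both approve the 0-literal of $\Lambda$ and the 1-literal of $\tilde\Lambda$. In round $L$, they approve each other.

Apart from the literals' last ranking, all rankings have a single group. Under Borda scoring, the round-$L$ edge from a literal to $c$ has weight 2, and every other delegation edge has weight 1. Nobody abstains.

There are $kb$ labels, each appearing on $2(k-1)$ layers. Hence $d=O(k^3\log\nu)$. Also $L\le4\nu^2+1$, so the construction takes polynomial time. Let $K=2\ell\binom k2$ be the number of labeled layers. By Lemma 2, it suffices to show that $H$ has a $k$-clique if and only if some feasible solution has satisfaction at least $d+K$.

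**Forward direction.** Let $u_1,\dots,u_k$ be a clique. Call a literal in a layer with label $(i,h)$ *true* if her bit is the $h$-th bit of $u_i$.

In the chain of $i<j$, join the true literals and the gate into a path to $c$, using the edges present in round $u_iu_j$. These edges exist by the choice of labels and because $u_iu_j\in R$. Every other literal delegates to $c$ in round $L$.

Each guard approves one true literal and delegates to her. By retrospective trust, the guard's live set contains $L-1$. The solution is thus feasible. Exactly one literal per labeled layer has score 2, so the satisfaction is $d+K$.

**Reverse direction.** Take a feasible solution of satisfaction at least $d+K$. The interval of every delegation edge is either $\{L\}$ or a subset of $[1,L-1]$. Call a voter *early* if her selected edge is of the second kind. Rounds do not increase along a time-conscious path, so every delegating voter on the path of an early voter is early.

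Two guards cannot delegate to each other, so one of them is early. Consequently, for all layers $\Lambda,\tilde\Lambda$ with the same label,

$$\text{the 0-literal of }\Lambda\text{ or the 1-literal of }\tilde\Lambda\text{ is early.}\tag{4}$$

Taking $\Lambda=\tilde\Lambda$ shows that every labeled layer has an early literal. Only literals that are not early can score 2. The satisfaction is at least $d+K$, so every labeled layer has exactly one early literal.

If that literal has bit 1 in $\Lambda$, then by (4) the same holds in every layer with the same label. Each label therefore has a well-defined bit. Let $u_i$ be the string formed by the bits of the labels $(i,1),\dots,(i,b)$.

Fix $i<j$, and write $u_iu_j=x_1\cdots x_\ell$. The path from the early literal of $\Lambda'_1$ in this chain passes through the gate and the early literals of all the chain's labeled layers. A time-conscious timing of it gives rounds

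$$t_1\le\dots\le t_\ell\le t^*\le t'_\ell\le\dots\le t'_1<L,$$

where $t^*\in R$, and both $t_h$ and $t_h'$ have $h$-th bit $x_h$.

We claim that every round in $[t_h,t_h']$ begins with $x_1\cdots x_h$. Both endpoints begin with $x_1\cdots x_{h-1}$. This is vacuous for $h=1$, and otherwise follows by induction because they lie in $[t_{h-1},t'_{h-1}]$. Their next bit is $x_h$. The strings with a given prefix form an interval in lexicographic order, which proves the claim.

For $h=\ell$, we obtain $u_iu_j=t^*\in R$. Thus $u_i$ and $u_j$ are adjacent vertices of $H$ for all $i<j$, and $u_1,\dots,u_k$ form a clique. ∎

## B Illustrative Examples

- **Recording an order.** In the construction of Theorem 1, let $\Sigma=\{x,y\}$, with patterns $xy$ and $yx$. Their blocks are rounds 2 to 4 and rounds 5 to 7, so $F(s)=\{1,2,5\}$. The letter $x$ has horizon 1 in rounds 3 and 7, and $y$ has horizon 1 in rounds 4 and 6. On the path $z\to y\to x\to s$, we get $F(z)=\{1,2,3,4,5,6\}$. On the path $z\to x\to y\to s$, we get $F(z)=\{1,2,3,5,6,7\}$. Rounds 4 and 7 therefore reveal the order of the two voters.

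- **Pinning down a round.** In the construction of Theorem 5, let $\ell=2$ and $x_1x_2=10$. The outer literals confine $t_1$ and $t_1'$, and everything between them, to $\{10,11\}$. The inner literals require second bit 0, so $t_2=t_2'=10$. The gate lies between them and must act in round $10$, although no horizon restricts how far back any voter looks.
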